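# Sharp integrability conditions in Wschebor's theorem for fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Z_\varepsilon$ be a normalized finite difference, of any fixed order and of step $\varepsilon$, of a fractional Brownian motion with parameter $0<H<1$, and let $N$ be a standard Gaussian variable. We prove that, for a Borel function $f\ge0$, the functional $\int_0^1f(Z_\varepsilon(u))\,du$ has a finite almost sure limit as $\varepsilon\to0$ if and only if $\mathbb E[f(N)(1+|N|)^{1/H}]<\infty$. Otherwise its upper limit is almost surely infinite. When the difference is replaced by the second derivative of the process smoothed with a compactly supported $C^\infty$ density, we obtain a different criterion, necessary and sufficient for piecewise monotone $f\ge0$. For second differences and for these kernels, it follows that the logarithmic Hurst estimator of Berzin and León is strongly consistent.

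**Key words:** *almost sure convergence, fractional Brownian motion, high excursions, Hurst parameter, occupation measure.*

## 1 Introduction

Our purpose is to find how far the class of test functions can be enlarged in the strong law for the small increments of a fractional Brownian motion $b_H$. This law underlies the consistency of the variation estimators of $H$.

Let $Z_\varepsilon(u)$ be an increment of $b_H$ at time $u$ and scale $\varepsilon$, divided by its standard deviation, and let $N$ be a standard Gaussian variable. The law in question is

$$A_\varepsilon(f):=\int_0^1f(Z_\varepsilon(u))\,du\xrightarrow[\varepsilon\to0]{a.s.}\mathbb E[f(N)]\in\mathbb R.\tag{1}$$

Wschebor [14] proved it for Brownian motion and indicators of half-lines, and Azaïs and Wschebor [1] extended it to other processes, among them $b_H$. Berzin and León [3] obtained it for smooth $f$ of polynomial growth, both for second differences and for the second derivative of a mollified path, and derived estimators of $H$ from it. For $f(x)=\log|x|$ they obtained convergence in $L^2$, hence only weak consistency. Marcus and Rosen [10] treated $f(x)=|x|^p$, $p\ge1$, for a wide class of Gaussian processes. In the Brownian case, Ciesielski's Orlicz modulus [5] controls $f(x)=e^{cx^2}$ for small $c$. León and Rouault [9] studied the associated large deviations. To our knowledge, no necessary and sufficient condition on $f$ was known, even for Brownian motion.

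One might expect $\mathbb E|f(N)|<\infty$ to be enough. For each $\varepsilon$, the variable $A_\varepsilon(f)$ has the law of $\varepsilon\int_0^{1/\varepsilon}f(Z_1(u))\,du$, and Birkhoff's theorem applies to these averages. We show that it is not enough. For finite differences and Borel $f\ge0$, Theorem 3.1 states that

$$(1)\text{ holds}\iff\mathbb E\big[f(N)(1+|N|)^{1/H}\big]<\infty.$$

Thus the admissible class depends on $H$. For Brownian motion it contains $L\log L$, but not $L(\log L)^\theta$ for any $\theta<1$.

The weight has a simple interpretation. An excursion of $(u,\varepsilon)\mapsto Z_\varepsilon(u)$ above a high level $x$ has relative width $x^{-1/H}$ in each variable. One octave of scales therefore offers about $x^{1/H}$ separate chances of meeting such an excursion. The same geometry governs the largest increment, as in the test of Chung, Erdős and Sirao [4] and the work of Kabluchko [7]. Since our $f$ is only measurable, we must control the occupation density of each excursion, uniformly in the scale.

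Smoothing changes the answer (Theorem 3.2). For a compactly supported $C^\infty$ kernel the weight becomes $1+|N|$, but a local condition appears, because at exceptional scales the smoothed path is tangent to a prescribed level. As a result, (1) fails for a square integrable function with compact support.

The proofs use Pickands' rescaling of high excursions [12], Berman's Fourier method for local times [2], Pitt's local nondeterminism [13], and the local independence theorem of Norros and Saksman [11].

Section 2 describes the two settings, Section 3 states the results, and Section 4 proves them.

## 2 Hypothesis and notation

Let $\{b_H(t),t\in\mathbb R\}$ be a continuous centered Gaussian process with $b_H(0)=0$ and $\mathbb E[b_H(t)-b_H(s)]^2=|t-s|^{2H}$, where $0<H<1$. For $u\in\mathbb R$ and $\varepsilon>0$, put

$$Z_\varepsilon(u)=Z(u,\varepsilon)=\varepsilon^{-H}\int b_H(u+\varepsilon v)\,\psi(dv).$$

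Here $\psi$ is a signed measure of total mass zero, normalized so that $\operatorname{var}Z_\varepsilon(u)=1$. We always make one of the following assumptions.

**(D)** $\psi$ is carried by $\{0,1,\dots,m\}$, $m\ge1$, and charges $0$ and $m$. We then set $\alpha=H$.

**(S)** $\psi(dv)=\sigma^{-1}\ddot\varphi(-v)\,dv$, where $\sigma>0$ and $\varphi$ is a $C^\infty$ probability density supported in $[-1,1]$. We then set $\alpha=1$.

Let $b_H^\varepsilon=\varepsilon^{-1}\varphi(\cdot/\varepsilon)*b_H$. Under (S), $Z_\varepsilon=\varepsilon^{2-H}\ddot b_H^\varepsilon/\sigma$. With the triangular kernel $\varphi=1_{[-1,0]}*1_{[-1,0]}$ of [3], the same formula gives the second difference, which satisfies (D).

The law of $Z$ is unchanged by the maps $(u,\varepsilon)\mapsto(u_0+ru,r\varepsilon)$, $r>0$. We call this *invariance*. It is also unchanged by $Z\mapsto-Z$. For $t=(u,\varepsilon)$ and $t'=(u',\varepsilon')$, write

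$$\rho(t,t')=\mathbb E[Z(t)Z(t')],\qquad d(t,t')=\frac{|u-u'|+|\varepsilon-\varepsilon'|}{\min(\varepsilon,\varepsilon')},\qquad\kappa=\min(H,1-H).$$

For a Borel function $f\ge0$ and $1<r\le2$, define

$$\mathcal E_r(f)=\mathbb E\Big[\sup_{1\le c\le r}A_c(f)\Big],\qquad\mathcal E=\mathcal E_2.$$

The probability space is taken complete, so these suprema are measurable by the projection theorem.

We need two known facts. The first is local nondeterminism [13]. If $\mu$ is a compactly supported signed measure of mass zero, then

$$\operatorname{var}\int b_H\,d\mu=c_H\int|\hat\mu(\xi)|^2|\xi|^{-1-2H}d\xi,\qquad c_H>0.\tag{2}$$

If the restriction of $\mu$ to $(s-r,s+r)$ is a single atom at $s$, of mass $a$, then

$$\operatorname{var}\int b_H\,d\mu\ge a^2r^{2H}/C.\tag{3}$$

To see this, write $a=\int\chi((v-s)/r)\,\mu(dv)$ for a smooth bump $\chi$, and apply Parseval's identity, the Cauchy–Schwarz inequality and (2).

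The second fact is [11, Theorem 4]: the cosine of the angle between the spaces spanned by the increments of $b_H$ on $(0,1)$ and on $(k,k+1)$ is $O(k^{2H-2})$. Let $\mathcal G_k$ be the closed span of the $Z(u,\varepsilon)$ with $k\le u\le k+1$ and $0<\varepsilon\le2$. By scaling, the cosine $\theta_k$ of the angle between $\mathcal G_0$ and $\mathcal G_k$ is at most $C(1+k)^{-\kappa}$. Let $J_q$ be the projection on the $q$-th Wiener chaos, which is a $q$-th symmetric tensor power [6]. If $F,G\in L^2$ are measurable with respect to $\mathcal G_0$ and $\mathcal G_k$ respectively, it follows that

$$|\operatorname{cov}(F,G)|\le\sum_{q\ge1}\theta_k^q\,\|J_qF\|_2\|J_qG\|_2.\tag{4}$$

Test functions are real valued, and $|x|^\beta$ and $\log|x|$ are given the value $0$ at the origin. A function is *piecewise monotone* if it is monotone on each component of the complement of a finite set. We write $\phi$ for the density of $N$. The letter $C$ denotes positive constants that may vary, and $a\asymp b$ means $a/C\le b\le Ca$.

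## 3 Results

### 3.1 Almost sure convergence

**Theorem 3.1** *Assume* (D), *and let $f$ be a Borel function.*

1) *If $\mathbb E[|f(N)|(1+|N|)^{1/H}]<\infty$, then almost surely $A_\varepsilon(|f|)<\infty$ for all small $\varepsilon$, and* (1) *holds.*

2) *If $f\ge0$ and this expectation is infinite, then $\limsup_{\varepsilon\to0}A_\varepsilon(f)=\infty$ almost surely.*

**Theorem 3.2** *Assume* (S), *let $f\ge0$ be a Borel function, and consider the conditions*

$$\mathbb E[f(N)(1+|N|)]<\infty,\tag{5}$$

$$\int_{a-1}^{a+1}\frac{f(x)}{\sqrt{|x-a|}}\,dx<\infty\quad\text{for every }a\in\mathbb R.\tag{6}$$

1) *If $f$ is piecewise monotone and satisfies* (5) *and* (6), *then* (1) *holds.*

2) *If* (5) *fails, then $\limsup_{\varepsilon\to0}A_\varepsilon(f)=\infty$ almost surely.*

3) *If* (6) *fails, then almost surely $A_\varepsilon(f)=\infty$ for arbitrarily small values of $\varepsilon$.*

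**Remark:** In both settings, $A_\varepsilon(f)\to\mathbb E[f(N)]$ in $L^1$ whenever $\mathbb E|f(N)|<\infty$ (Section 4.2). The additional conditions concern almost sure convergence only.

**Corollary 3.1** *Let $f_s(x)=e^{x^2/2}(1+x^2)^{-s/2}$, so that $\mathbb E[f_s(N)]<\infty$ exactly when $s>1$.*

1) *The function $f_s$ satisfies* (1) *if and only if $s>1+1/H$ under* (D), *and if and only if $s>2$ under* (S).

2) *Under* (D), *the condition $\mathbb E[|f(N)|\log^\theta(e+|f(N)|)]<\infty$ implies* (1) *for $\theta=1/(2H)$, and does not for any smaller $\theta$.*

3) *Under* (S), (1) *fails for the square integrable function $x^{-1/2}(\log(e/x))^{-1}1_{(0,1)}(x)$.*

### 3.2 Estimation of the Hurst parameter

Fix $c_1,\dots,c_l>0$ and weights $z_i$ with $\sum z_i=0$ and $\sum z_i\log c_i=1$, for instance the least squares weights. The estimators of [3] are

$$\hat H_\beta=2+\frac1\beta\sum_{i=1}^lz_i\log\int_0^1|\ddot b_H^{\varepsilon c_i}(u)|^\beta du,\qquad\hat H_{\log}=2+\sum_{i=1}^lz_i\int_0^1\log|\ddot b_H^{\varepsilon c_i}(u)|\,du.$$

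Strong consistency is proved there for $\hat H_\beta$ with $\beta>0$. We allow negative powers as well.

**Corollary 3.2** *Let $\beta\ne0$.*

1) *For the triangular kernel, $\hat H_{\log}$ is strongly consistent, and so is $\hat H_\beta$ when $\beta>-1$.*

2) *Under* (S), *$\hat H_{\log}$ is strongly consistent, and $\hat H_\beta$ is strongly consistent if and only if $\beta>-1/2$. For $-1<\beta\le-1/2$ it is weakly consistent, but almost surely it fails to be finite at arbitrarily small values of $\varepsilon$.*

## 4 Proofs

### 4.1 Correlation in time and scale

**Lemma 4.1** *We have $|\rho|\le C(1+d)^{-\kappa}$ and $1-\rho\asymp\min(1,d)^{2\alpha}$.*

*Proof of Lemma 4.1.* By invariance, take $t=(0,1)$ and $t'=(u,\varepsilon)$ with $\varepsilon\le1$. Then $1+d=(1+|u|)/\varepsilon$ and

$$\rho=-\frac{1}{2\varepsilon^H}\iint|u+\varepsilon w-v|^{2H}\psi(dv)\psi(dw).$$

Functions of $v$ alone or of $w$ alone may be subtracted from the integrand. For bounded $u$, Hölder continuity gives $|\rho|\le C\varepsilon^{\min(2H,1)-H}=C\varepsilon^\kappa$. For large $|u|$, a bound on the mixed derivative gives $|\rho|\le C\varepsilon^{1-H}|u|^{2H-2}$. This proves the first estimate.

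If $t'\ne t$, the measures defining $Z(t)$ and $Z(t')$ have different supports, so $2(1-\rho)=\operatorname{var}[Z(t')-Z(t)]>0$ by (2). By the first estimate and compactness, it remains to consider $t'$ close to $t$.

Under (D), the upper bound follows from the triangle inequality in $L^2$. The measure defining $Z(t')-Z(t)$ is carried by the points $i$ and $u+\varepsilon i$, $0\le i\le m$. One of the atoms $0$ and $m$ is at distance $\max(|u|,|u+(\varepsilon-1)m|)\ge d/C$ or more from all the others. So (3) gives the lower bound.

Under (S), $Z$ is smooth in $L^2$. The derivatives $\partial_uZ(t)$ and $\partial_\varepsilon Z(t)$ correspond to measures with Fourier transforms $i\xi\hat\psi(\xi)$ and $\xi\hat\psi'(\xi)-H\hat\psi(\xi)$. These vanish at $0$ to the exact orders $3$ and $2$. By (2) the two derivatives are linearly independent, and Taylor's formula concludes. $\square$

### 4.2 A strong law and a zero-one law

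**Lemma 4.2** *For Borel $f\ge0$ and $1<r\le2$, almost surely $\limsup_{\varepsilon\to0}A_\varepsilon(f)\le\mathcal E_r(f)$.*

*Proof of Lemma 4.2.* Assume $\mathcal E_r(f)<\infty$. Constants here may depend on $f$ and $r$. Let

$$U_k=\sup_{1\le c\le r}\int_k^{k+1}f(Z_c(u))\,du,\qquad n_j=\lceil r^j\rceil.$$

By invariance, the supremum of $A_\varepsilon(f)$ over $r^{-j}\le\varepsilon\le r^{1-j}$ is stochastically dominated by $r^{-j}\sum_{0\le k<n_j}U_k$. By the Borel–Cantelli lemma, it is enough to show that for every $\eta>0$,

$$\sum_j\mathbb P\Big(\frac1{n_j}\sum_{0\le k<n_j}U_k>\mathbb E U_0+\eta\Big)<\infty.\tag{7}$$

Fix $n=n_j$ and put $F_k=\min(U_k,n)$. Choose an integer $q_0>1/\kappa$, and $p\in(1,2)$ with $2-2/p=\kappa/2$. By hypercontractivity and duality, each $J_q$ is bounded from $L^p$ to $L^2$ [6]. Hence, for $q<q_0$,

$$\|J_qF_0\|_2^2\le C\,(n^{p-1}\mathbb EU_0)^{2/p}\le Cn^{\kappa/2}.$$

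By (4) and stationarity, $|\operatorname{cov}(F_0,F_k)|\le C\theta_kn^{\kappa/2}+\theta_k^{q_0}\mathbb EF_0^2$. Therefore

$$\operatorname{var}\Big[\frac1n\sum_{0\le k<n}F_k\Big]\le Cn^{-\kappa/2}+\frac Cn\mathbb EF_0^2.$$

The probability that $F_k\neq U_k$ for some $0\le k<n$ is at most $n\mathbb P(U_0>n)\le n^{-1}\mathbb EF_0^2$. Since $n_j$ grows geometrically,

$$\sum_jn_j^{-1}\min(U_0,n_j)^2\le CU_0.$$

Chebyshev's inequality now gives (7). $\square$

If $f\ge0$ is bounded and continuous, then $\mathcal E_r(f)\to\mathbb E[f(N)]$ as $r\downarrow1$. Applying the lemma to $\|f\|_\infty\pm f$ gives (1) for every bounded continuous $f$. We thus recover the almost sure weak convergence of the occupation measure, and (1) holds for all bounded Borel functions that are continuous almost everywhere. The remark after Theorem 3.2 follows by density, because $\mathbb E|A_\varepsilon(f)|\le\mathbb E|f(N)|$.

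**Lemma 4.3** *For Borel $f\ge0$, each of the events $\{\limsup_{\varepsilon\to0}A_\varepsilon(f)=\infty\}$ and $\{A_\varepsilon(f)=\infty$ for arbitrarily small $\varepsilon\}$ has probability $0$ or $1$.*

*Proof of Lemma 4.3.* Let $\Omega_I$ be the event considered, with a nondegenerate compact interval $I$ in place of $[0,1]$. It increases with $I$, and by invariance its probability $P$ does not depend on $I$. So $\Omega_{[0,1]}=\Omega_{[0,k+1]}=\Omega_{[k,k+1]}$ up to null sets. By (4), $P-P^2\le\theta_k\to0$. $\square$

### 4.3 The field near a given level

For $x\ge0$, put

$$\lambda=1+x,\qquad\delta=\delta(x)=\delta_*\lambda^{-1/\alpha},\qquad\pi(x)=\phi(x)/\lambda.$$

For $s=(v,w)\in Q=[0,2]\times[0,1]$, let $t_s=(\delta v,1+\delta w)$ and $\rho_s=\rho(t_0,t_s)$. Fix $\delta_*\le1/4$ so small that $\rho_s\ge1/2$ for all $x$ and $s$. No constant in this subsection depends on $x$ or on the test function.

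Define $Y(s)=\lambda(Z(t_s)-x)$ and $W(s)=\lambda(Z(t_s)-\rho_sZ(t_0))$. Then $W$ is independent of $Y(0)$, and

$$Y(s)=\rho_sY(0)-\lambda x(1-\rho_s)+W(s).\tag{8}$$

Lemma 4.1 gives $\lambda\|Z(t_s)-Z(t_{s'})\|_2\asymp|s-s'|^\alpha$. Now $2(1-\rho_s)=\|Z(t_s)-Z(t_0)\|_2^2$, and $W(s)$ is an orthogonal projection of $\lambda Z(t_s)$. It follows that

$$\lambda^2(1-\rho_s)\asymp\operatorname{var}W(s)\asymp|s|^{2\alpha},\qquad\lambda^2|\rho_s-\rho_{s'}|+\|W(s)-W(s')\|_2\le C|s-s'|^\alpha.\tag{9}$$

Let $\Lambda$ be one plus the Hölder constant of order $\alpha/2$ of $W$ on $Q$. Kolmogorov's criterion and Gaussian concentration give

$$\mathbb P(\Lambda\ge r)\le Ce^{-r^2/C}.\tag{10}$$

The density of $Y(0)$ at $y$ is $\pi(x)\exp(-xy/\lambda-y^2/(2\lambda^2))$. It is at most $\pi(x)e^{|y|}$, and it is comparable to $\pi(x)$ on $[-1,0]$. We write $\mathbb P_y$ and $\mathbb E_y$ when $Y(0)$ is replaced by $y$ in (8).

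**Lemma 4.4** *Assume* (D). *For Borel $g\ge0$ and $y\in\mathbb R$,*

$$\mathbb E_y\Big[\sup_{0\le w\le1}\Big(\int_1^2g(Y(v,w))\,dv\Big)^2\Big]\le C(1+|y|)^2\Big(\int_{\mathbb R}g\Big)^2.$$

*Proof of Lemma 4.4.* Fix $w$ and $1\le v_1<\dots<v_q\le2$. Let $\Sigma$ be the covariance matrix of the $W(v_i,w)$. Put $\Delta_i=v_i-v_{i-1}$ for $2\le i\le q$, and $\Delta_1=\Delta_{q+1}=1$.

Subtract from $W(v_i,w)$ any linear combination of the other $W(v_k,w)$. The result is the integral of $b_H$ against a measure with an atom at $\delta v_i$, of absolute mass at least $\lambda/C$. Its other atoms lie at $0$, at the points $\delta v_k$, or in $[1,\infty)$. Since $\delta\le\delta v_i\le1/2$ and $\lambda\delta^H$ is constant, (3) shows that its variance is at least $\min(\Delta_i,\Delta_{i+1})^{2H}/C$. If only indices $k<i$ are used, the bound is $\Delta_i^{2H}/C$. Thus

$$(\Sigma^{-1})_{ii}\le C(\Delta_i\Delta_{i+1})^{-2H},\qquad\det\Sigma\ge C^{-q}\prod_i\Delta_i^{2H}.$$

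Choose $0<\eta<1$ with $H(1+2\eta)<1$. Hölder's inequality for the Gaussian law with covariance $\Sigma^{-1}$ gives

$$\int_{\mathbb R^q}\prod_i(1+|\xi_i|)^\eta\,e^{-\langle\xi,\Sigma\xi\rangle/2}d\xi\le\frac{C_q}{\sqrt{\det\Sigma}}\prod_i\big(1+(\Sigma^{-1})_{ii}\big)^{\eta/2}\le C_q\prod_i\Delta_i^{-H(1+2\eta)}.\tag{11}$$

The last expression is integrable in $(v_1,\dots,v_q)$.

Let $\phi_j=2^j\phi(2^j\cdot)$, $k_0=\phi_0$, and $k_j=\phi_j-\phi_{j-1}$ for $j\ge1$. Then $|\hat k_j(\xi)|\le C2^{-j\eta}(1+|\xi|)^\eta$ and $\|k_j'\|_\infty\le C4^j$. Set

$$D_j(z,w)=\int_1^2k_j(Y(v,w)-z)\,dv.$$

For even $q$, Fourier inversion and (11) give

$$\mathbb E_y[D_j(z,w)^q]\le C_q2^{-j\eta q}.$$

This bound is uniform in $y,z,w$, because $z$ and the mean of $Y$ contribute only a factor of modulus one. Also, by (8) and (9),

$$|D_j(z,w)-D_j(z,w')|\le C4^j(|y|+\Lambda)|w-w'|^{H/2}.$$

Take a net of mesh $2^{-6j/H}$ in $[0,1]$ and an even $q>12/(H\eta)$. The last two bounds yield

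$$\Big\|\sup_w|D_j(z,w)|\Big\|_{L^q(\mathbb P_y)}\le C2^{-j\eta/2}+C2^{-j}(1+|y|).$$

Hence $\ell(z)=\sum_j\sup_w|D_j(z,w)|$ satisfies $\|\ell(z)\|_{L^2(\mathbb P_y)}\le C(1+|y|)$ for every $z$. In particular, $\ell$ is almost surely locally integrable.

Let $\mu_w$ be the occupation measure of $Y(\cdot,w)$ on $[1,2]$. We have $\phi_j*\mu_w\le\ell$ for all $j$ and $w$. Letting $j\to\infty$ gives $\mu_w(dz)\le\ell(z)\,dz$, for all $w$ simultaneously. So $\sup_w\int g\,d\mu_w\le\int g\ell$, and Minkowski's inequality ends the proof. $\square$

Define levels by $x_0=0$ and $x_{n+1}=x_n+1/(1+x_n)$. For $f\ge0$, let $\bar f_n$ be the Lebesgue average of $f$ on $[x_n,x_{n+1}]$. On this interval $\phi\asymp\phi(x_n)$, so

$$\int_{x_n}^{x_{n+1}}f(z)(1+z)^{1/\alpha}\phi(z)\,dz\asymp\frac{\bar f_n\,\pi(x_n)}{\delta(x_n)}.\tag{12}$$

**Lemma 4.5**

1) *Under* (D), *$\mathcal E(f)\le C\,\mathbb E[f(N)(1+|N|)^{1/H}]$ for Borel $f\ge0$.*

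2) *Under* (S), *$\mathcal E(1_{[x,\infty)})\le C\phi(x)$ for $x\ge0$.*

*Proof of Lemma 4.5.* Cover $[0,1]\times[1,2]$ by at most $C\delta^{-2}$ rectangles

$$\{(u_0+c_0\delta v,\ c_0(1+\delta w)):1\le v\le2,\ 0\le w\le1\},\qquad1\le c_0\le2.$$

With $g(z)=f(x+z/\lambda)$, invariance gives

$$\mathcal E(f)\le\frac C\delta\,\mathbb E\Big[\sup_w\int_1^2g(Y(v,w))\,dv\Big].\tag{13}$$

1) By symmetry and countable subadditivity, we may assume that $f$ vanishes outside $[x_n,x_{n+1}]$. Take $x=x_n$, so that $g$ vanishes outside $[0,1]$ and $\int g=\bar f_n$. The supremum in (13) is zero unless $Y$ visits $[0,1]$, which by (8) and (9) forces $|Y(0)|\le C\Lambda$. By the Cauchy–Schwarz inequality, Lemma 4.4 and (10), its $\mathbb P_y$-expectation is at most $Ce^{-y^2/C}\bar f_n$. Integrating against the density of $Y(0)$ gives $\mathcal E(f)\le C\bar f_n\pi(x_n)/\delta(x_n)$. Now use (12).

2) If $\sup_QY\ge0$, then $Y(0)\ge-C\Lambda$. Therefore

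$$\mathbb P(\sup_QY\ge0)\le\mathbb P(N\ge x)+\pi(x)\,\mathbb Ee^{C\Lambda}\le C\pi(x).$$

Since $\pi(x)/\delta(x)\asymp\phi(x)$, the claim follows from (13). $\square$

**Lemma 4.6** *There is $\eta_0>0$ such that, for all $x\ge0$ and all integrable Borel $g\ge0$ vanishing outside $[0,1]$,*

$$\mathbb P\Big(-1\le Y(0)\le0,\ \int_0^2g(Y(v,0))\,dv\ge\eta_0\int g\Big)\ge\eta_0\,\pi(x).$$

*Proof of Lemma 4.6.* We may assume $\int g>0$. It suffices to bound the $\mathbb P_y$-probability of the second condition from below, uniformly in $y\in[-1,0]$. By (8) and (9), for $1\le v\le2$ the variable $Y(v,0)$ is Gaussian under $\mathbb P_y$, with bounded mean and variance comparable to $1$.

Under (D), this gives $\mathbb E_y\int_1^2g(Y(v,0))\,dv\ge C^{-1}\int g$. Lemma 4.4 bounds the second moment, and the Paley–Zygmund inequality applies.

Under (S), it gives $\mathbb P_y(Y(1,0)\ge1)\ge1/C$. The covariance function of $Z_1$ is smooth and even, so $|\partial_v\rho_{(v,0)}|\le C\delta^2$. The first two derivatives of $W(\cdot,0)$ are bounded in $L^2$, because $\lambda\delta=\delta_*$. By (8), $\mathbb E_y\sup_v|\partial_vY(v,0)|\le C$. So, for a large constant $K$, with probability at least $1/C$ we have both $Y(1,0)\ge1$ and $\sup_v|\partial_vY(v,0)|\le K$. The path then crosses $[0,1]$, and the area formula gives $K\int_0^1g(Y(v,0))\,dv\ge\int g$. $\square$

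### 4.4 Convergence for finite differences

*Proof of Theorem 3.1, part 1).* Given $\eta>0$, choose a continuous compactly supported $f_0$ with $\mathbb E[|f-f_0|(N)(1+|N|)^{1/H}]\le\eta$. Lemmas 4.2 and 4.5 give

$$\limsup_{\varepsilon\to0}A_\varepsilon(|f-f_0|)\le C\eta\quad\text{a.s.}$$

Since $f_0$ satisfies (1), it remains to let $\eta\to0$ along a sequence. $\square$

### 4.5 Divergence caused by high excursions

*Proof of Theorem 3.1, part 2), and Theorem 3.2, part 2).* If $\mathbb E[f(N)]=\infty$, then $L^1$ convergence for the truncations of $f$ shows that $A_\varepsilon(f)\to\infty$ in probability, which is enough. Assume then that $\mathbb E[f(N)]<\infty$, and let constants depend on $f$. By symmetry and (12), we may suppose that

$$\bar f_n\,\pi(x_n)\le C,\qquad\sum_n\frac{\bar f_n\,\pi(x_n)}{\delta(x_n)}=\infty.$$

Choose $M_n\ge1$, tending to infinity so slowly that the series still diverges when its $n$-th term is divided by $M_n$.

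*Step 1: one level for each octave.* The ratio of consecutive terms of the sequence $\pi(x_n)\delta(x_n)^{-2}$ tends to $e^{-1}$. So the indices with $\bar f_n\delta(x_n)<2M_n$ contribute a finite amount to the new series, and we discard them. For the others, define the integer $j(n)\ge1$ by

$$2^{j(n)}\le\bar f_n\,\delta(x_n)/M_n<2^{j(n)+1}.$$

Then $\sum_n2^{j(n)}\pi(x_n)\delta(x_n)^{-2}=\infty$.

For each value $j$ that occurs, keep only the smallest $n$ with $j(n)=j$, and call it $n(j)$. By the same geometric decay, the series still diverges. Write

$$h_j=x_{n(j)},\qquad\delta_j=\delta(h_j),\qquad\pi_j=\pi(h_j),\qquad\nu_j=2^j\pi_j\delta_j^{-2}.$$

Finally, discard the $j$ with $\nu_j<j^{-2}$. On the remaining set $\mathcal J$ we have $\sum\nu_j=\infty$ and $j^{-2}\le\nu_j\le C/\delta_j$. Taking logarithms gives $h_j^2\sim2j\log2$. We are free to remove finitely many elements of $\mathcal J$, so we assume that all of them are large. Then

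$$h_j\asymp\sqrt j,\qquad\delta_j\asymp j^{-1/(2\alpha)}.\tag{14}$$

*Step 2: the events.* For $j\in\mathcal J$, let $T_j$ be the set of points $2^{-j}(k\delta_j,1+k'\delta_j)$, with $k,k'$ integers, that lie in $[0,1/2]\times[2^{-j},2^{1-j})$. Its cardinality is comparable to $2^j\delta_j^{-2}$.

Put $h_j^-=h_j-1/(1+h_j)$. For $t=(u,\varepsilon)\in T_j$, let

$$B_t=\Big\{h_j^-\le Z(t)\le h_j,\ \ \int_u^{u+2\varepsilon\delta_j}f(Z_\varepsilon(v))\,dv\ge\eta_0\,\varepsilon\,\delta_j\,\bar f_{n(j)}\Big\}.$$

Lemma 4.6 and invariance give $\mathbb P(B_t)\asymp\pi_j$, so $\sum_t\mathbb P(B_t)=\infty$. The interval of integration lies in $[0,1]$, and hence $A_\varepsilon(f)\ge\eta_0M_{n(j)}$ on $B_t$. Since $j\mapsto n(j)$ is injective, $M_{n(j)}\to\infty$. By Lemma 4.3, it suffices to show that infinitely many $B_t$ occur with positive probability.

*Step 3: pairs of events.* Let $t\in T_j$, $t'\in T_{j'}$ and $j^*=\max(j,j')$. Call the pair *far* if $d(t,t')>(j^*)^{2/\kappa}$, and *near* otherwise.

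For a far pair, Lemma 4.1 gives $|\rho|\le C(j^*)^{-2}\le1/2$. The joint density of $(Z(t),Z(t'))$ at $(z,z')$ is at most

$$(1-\rho^2)^{-1/2}\exp\Big(\frac{|\rho zz'|}{1-\rho^2}\Big)\phi(z)\phi(z').$$

By (14), it follows that $\mathbb P(B_t\cap B_{t'})\le C\pi_j\pi_{j'}$.

For a near pair, $2^{|j-j'|-1}\le1+d$ gives $|j-j'|\le C\log j^*$, so $j\asymp j'$. Put $h=(h_j^-+h_{j'}^-)/2$. On $B_t\cap B_{t'}$, the variable $Z(t)+Z(t')$, of variance $2(1+\rho)$, is at least $2h$. The Gaussian tail bound and Lemma 4.1 give

$$\mathbb P(B_t\cap B_{t'})\le\frac{\phi(h)}h\,e^{-h^2(1-\rho)/4}\le C(\pi_j+\pi_{j'})\,\gamma(t,t'),$$

where $\gamma(t,t')=\exp(-j^*\min(1,d)^{2\alpha}/C)$ is symmetric.

For fixed $t\in T_j$, we sum $\gamma(t,t')$ over all $t'$ near $t$.

- There are at most $j^C$ such points, so those with $d\ge1$ contribute at most $j^Ce^{-j/C}$.
- Those with $d<1$ satisfy $|j-j'|\le1$ and $d\asymp2^j|t-t'|$. They lie on three square lattices of mesh comparable to $2^{-j}j^{-1/(2\alpha)}$, so they contribute at most $C\sum_{k\in\mathbb Z^2}e^{-|k|^{2\alpha}/C}$.

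The sum is therefore bounded uniformly in $t$.

Now restrict $t$ and $t'$ to the sets $T_j$ with $j\le n$, and let $S_n=\sum_t\mathbb P(B_t)$. We have shown that

$$\sum_{t,t'}\mathbb P(B_t\cap B_{t'})\le C(S_n^2+S_n),\qquad S_n\to\infty.$$

By the Kochen–Stone lemma [8], infinitely many $B_t$ occur with probability at least $\limsup_nS_n^2/\sum_{t,t'}\mathbb P(B_t\cap B_{t'})\ge1/C$. $\square$

### 4.6 Smooth kernels

We assume (S) in this subsection. The field $Z$ is then $C^\infty$, and the suprema of its derivatives on compact sets have moments of all orders.

**Lemma 4.7** *For each $a\in\mathbb R$ there is $C$ such that $\mathcal E(1_{[a-h,a+h]})\le C\sqrt h$ for all $h>0$.*

*Proof of Lemma 4.7.* We begin with a quantitative form of Bulinskaya's classical argument. Let $V=[0,1]\times[1,2]$, and let $G$ be a vector of $k\ge3$ consecutive $u$-derivatives of $Z-a$, order zero being allowed. Using the maximum norm, put

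$$\Theta_G=\min\big(1,\min_V|G|\big),\qquad L_G=1+\operatorname{Lip}(G|_V).$$

By (2) the vectors $G(t)$ are nondegenerate, so their densities are bounded uniformly in $t\in V$. Hence $X=\int_V|G|^{-s}$ has finite mean for $2<s<k$.

If $\min_V|G|\le r\le1$ and $r>0$, then $|G|\le2r$ on a set of area at least $(r/L_G)^2/C$, which gives $r^{2-s}\le CL_G^2X$. Thus $\Theta_G^{2-s}\le1+CL_G^2X$. By Hölder's inequality,

$$\mathbb E[\Theta_G^{-p}]<\infty\quad\text{for }0<p<k-2.\tag{15}$$

First take $G=(\partial_u^3Z,\dots,\partial_u^8Z)$. For fixed $c\in[1,2]$, on any subinterval of $[0,1]$ shorter than $\Theta_G/L_G$, some component of $G(\cdot,c)$ does not vanish. By Rolle's theorem, $\partial_u^3Z(\cdot,c)$ has at most five zeros there. So it has at most $C\mathcal N$ zeros in $[0,1]$, where $\mathcal N=L_G/\Theta_G\ge1$. By (15), $\mathcal N\in L^3$.

Next take $G=(Z-a,\partial_uZ,\partial_u^2Z)$ and write $\Theta=\Theta_G$. By (15), $\mathbb E[\Theta^{-3/4}]<\infty$. Fix $c$, let $y=Z_c-a$, and suppose $h<\Theta$. Cut $[0,1]$ where $y'''=0$, then where $y''\in\{0,\pm\Theta\}$, then where $y'=\pm\Theta$. This produces at most $C\mathcal N$ intervals. On each of them, one of the following inequalities holds throughout.

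- $|y|\ge\Theta$. The set $\{|y|\le h\}$ is then empty.
- $|y'|\ge\Theta$. This set has measure at most $2h/\Theta$.
- $|y''|\ge\Theta$. This set has measure at most $6\sqrt{h/\Theta}$, as one sees by treating separately the subinterval where $|y'|\le\sqrt{h\Theta}$.

Consequently

$$\sup_{1\le c\le2}A_c(1_{[a-h,a+h]})\le C\mathcal N\sqrt{h/\Theta},$$

and this is trivially true for $h\ge\Theta$ too. By Hölder's inequality with exponents $3$ and $3/2$, $\mathcal N\Theta^{-1/2}$ is integrable. $\square$

*Proof of Theorem 3.2, part 1).* Let $f$ be monotone on the components of the complement of $\{a_1<\dots<a_k\}$. After adding points, we may assume $a_1\le0\le a_k$ and $a_{i+1}-a_i\le1$. By (5) and (6), $f$ is integrable for the measure

$$\omega(dz)=\Big(|z|\phi(z)+\sum_i|z-a_i|^{-1/2}1_{\{|z-a_i|\le1\}}\Big)dz.$$

For large $n$, the set $\{f>n\}$ is, up to finitely many points, a disjoint union of intervals of two kinds:

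- intervals of length at most $1$ having some $a_i$ as an endpoint;
- half-lines $(x,\infty)$ or $(-\infty,-x)$ with $x\ge0$.

Lemma 4.7 handles the points and the first kind, and Lemma 4.5 handles the second. Together they give $\mathcal E(1_{\{f>n\}})\le C\omega(f>n)$. For large integers $M$,

$$\mathcal E\big((f-M)^+\big)\le C\sum_{n\ge M}\omega(f>n),$$

and the right side tends to $0$ as $M\to\infty$. The function $\min(f,M)$ is bounded and has at most countably many discontinuities, so it satisfies (1). Apply Lemma 4.2 to $(f-M)^+$ and let $M\to\infty$. $\square$

*Proof of Theorem 3.2, part 3).* By symmetry, suppose $\int_0^1f(a+z)z^{-1/2}dz=\infty$. Let $B$ be the event on which

$$\min_{|u|\le5}Z_1(u)<a<\min_{|u|\le5}Z_2(u)\quad\text{and}\quad Z_c(u)>a+1\ \text{ for }4\le|u|\le5,\ 1\le c\le2.$$

It corresponds to an open set of continuous paths on $[-7,7]$ vanishing at $0$. We check that this set is not empty. Let $\bar v\in[-1,1]$ and $\tau\in(0,1]$ be the mean and variance of $\varphi$. If $b_H$ is replaced by a polynomial vanishing at $0$ with second derivative $K(u^2-2\tau)$, then $Z_c(u)$ becomes

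$$K\sigma^{-1}c^{2-H}\big[(u-c\bar v)^2+(c^2-2)\tau\big].$$

For large $K$ this satisfies all the inequalities. By (2), no nonzero continuous linear functional on this path space has variance zero, so the Gaussian law of $b_H$ has full support. Hence $\mathbb P(B)>0$.

On $B$, continuity gives a $c\in(1,2)$ for which $y=Z_c-a$ has minimum $0$ on $[-5,5]$. The minimum is attained at some $u_0\in(-4,4)$, and $y(4)>1$. Since $y$ is nonnegative and $C^2$ on $[-5,5]$, Taylor's formula gives $|y'|\le K'\sqrt y$ on $[-4,4]$, with $K'$ finite and random. By the area formula,

$$K'\int_{u_0}^4f(Z_c(u))\,du\ge\int_{[u_0,4]\cap\{y>0\}}f(a+y)\frac{|y'|}{\sqrt y}\,du\ge\int_0^1\frac{f(a+z)}{\sqrt z}\,dz=\infty.$$

By invariance, for each $r\le1/8$, with probability at least $\mathbb P(B)$ some $\varepsilon\in[r,2r]$ has $A_\varepsilon(f)=\infty$. The event that this happens for arbitrarily small $\varepsilon$ thus has probability at least $\mathbb P(B)$. By Lemma 4.3, its probability is $1$. $\square$

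### 4.7 Examples and estimation of $H$

*Proof of Corollary 3.1.* The expectation $\mathbb E[f_s(N)(1+|N|)^{1/\alpha}]$ is finite exactly when $s>1+1/\alpha$. Since $f_s$ is continuous and piecewise monotone, the two theorems give 1).

For 2), distinguishing whether or not $|f(x)|\ge e^{x^2/4}$ gives

$$|f(x)|(1+|x|)^{1/H}\le C|f(x)|\log^{1/(2H)}(e+|f(x)|)+e^{x^2/4}(1+|x|)^{1/H},$$

so Theorem 3.1 applies. On the other hand, $f_{1+1/H}$ satisfies the stated condition for every $\theta<1/(2H)$ and violates (1).

The function in 3) violates (6) at $a=0$. $\square$

*Proof of Corollary 3.2.* The conditions on the weights give

$$\hat H_\beta-H=\frac1\beta\sum_iz_i\log A_{\varepsilon c_i}(|\cdot|^\beta),\qquad\hat H_{\log}-H=\sum_iz_iA_{\varepsilon c_i}(\log|\cdot|).$$

Since $\sum z_i=0$, strong consistency follows from (1), and weak consistency follows from convergence in $L^1$.

Theorem 3.1 applies to $\log|x|$, and to $|x|^\beta$ for $\beta>-1$. Theorem 3.2, part 1), applies to the positive and negative parts of $\log|x|$, and to $|x|^\beta$ for $\beta>-1/2$. For $\beta\le-1/2$, condition (6) fails at $a=0$. Under (S), any term with $z_i\ne0$ is then almost surely infinite for arbitrarily small $\varepsilon$. $\square$

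**Final remark:** Theorem 3.1 needs no regularity of $f$. Theorem 3.2 is less complete: its sufficiency part is proved for piecewise monotone functions, and its kernel is $C^\infty$, whereas [3] allows $C^2$ kernels. We do not claim that (5) and (6) suffice for every Borel function.
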